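# A Finiteness Proof of the Verifier Criterion for Tamper-Tolerant Diagnosability of Discrete Event Systems without Unobservable Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns fault diagnosis in nondeterministic finite automata whose observations may be deleted, inserted, or substituted, at positive integer costs, by an attacker with a bounded budget. Li, Hadjicostis, Wu, and Li showed that, for live systems with one class of faults and no unobservable cycles, tamper-tolerant diagnosability is equivalent to the absence of confused cycles in a verifier with $O(|X|^2C^2)$ states. Here $X$ is the state set and $C$ is the cost bound. We give a short proof that does not use liveness: each side of the equivalence says that a certain set is finite, and one set maps onto the other with finite preimages. We also give a direct proof of their least-cost estimation theorem and, for one fault class and no unobservable cycles, a diagnosability test on a graph with $O(|X|^2C)$ vertices.

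**Index Terms**—Discrete-event system; Fault diagnosis; Data tampering; Verifier; State estimation.

## I. Introduction

Fault diagnosis in discrete-event systems asks whether an unobservable fault can be inferred from sensor readings within a bounded number of events [1]. When the readings travel over a network, an attacker may alter them before they reach the observer. The authors of [2] assign a cost to each alteration and bound the total. Their main result [2, Theorem 2] characterizes diagnosability under such attacks by a cycle condition on a verifier. They also show how to compute least-cost state estimates [2, Theorem 1].

Cycle conditions on two synchronized copies of a plant were introduced for diagnosability in [3] and [4], and the verifier in [2] is that of [4]. The study in [5], reviewed in [6], reduces diagnosability to Büchi emptiness by adding a bit that records whether the faulty copy has moved. The briefest argument we know is that of [7, Theorem 3.1], which negates the definition and invokes the pigeonhole principle. It concerns a different product, requires the faulty copy to move on the cycle, and leaves the pumping step and the correspondence between paths and runs implicit. Without such a requirement, a cycle test can fail for general plants [8].

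Written out in full for the verifier of [2], the established approach has two halves. The first chooses a delay exceeding the number of verifier states, takes two witness strings, aligns them at the fault, and finds a repeated state. The second splits a cycle into its two components, shows that the faulty component is nonempty, and pumps both to obtain witnesses for every delay.

In this paper, a single map replaces both halves. It sends a confused path of the verifier to the string executed by the faulty copy. The proof chooses no threshold, builds no family of witnesses, and never examines the events on a cycle. The earlier proofs are also elementary, so the saving is one of structure.

The verifier and its correspondence with pairs of runs are due to earlier work [3], [4]. The link between finiteness and the absence of cycles is classical [9], as is its use in testing for bounded delay [10]. Both ingredients are proved below, so the main proof relies on no cited result.

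This paper contributes the following.

1) It proves the verifier criterion by one finite-to-one map, for one class of faults and no accessible unobservable cycle. Liveness is not needed.

2) It shows that the single fault class, which the verifier and the proof in [2] use, cannot be dropped from the statement. It also gives a corrected criterion, again without unobservable cycles, for identifying the first fault event.

3) It derives the estimation theorem from shortest paths. Under the assumptions of 1), it also lowers the dependence of verification on $C$ from quadratic to linear.

The main proof is in Section V and does not depend on Section IV.

## II. Background and Preliminaries

The plant is a nondeterministic finite automaton (NFA) $G_{nd}=(X,\Sigma,\delta,X_0)$, with $\delta:X\times\Sigma\to2^X$ and initial states $X_0\subseteq X$. A *run* of an automaton, or a *path* of a graph, is a finite sequence of consecutive transitions. It may have length zero and may repeat states. It is *initial* if it starts at an initial state, and it is a *cycle* if it has positive length and ends where it starts. A state is *accessible* if an initial run ends there. The language $\mathcal L(G)$ consists of the strings of the initial runs of $G$.

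The alphabet is the disjoint union of the observable events $\Sigma_o$ and the unobservable events $\Sigma_{uo}$. The *observation* $P(s)$ is obtained by erasing the unobservable events of $s$. The fault events form a set $\Sigma_f\subseteq\Sigma_{uo}$. A string is *faulty* if it contains one of them, and *fault-free* otherwise. We write $R(Y,\omega)$ for the set of plant states reached from $Y\subseteq X$ by runs with observation $\omega$.

Two elementary facts are used.

**(F1)** *A finite directed graph has finitely many paths if and only if it has no cycle.* A cycle can be repeated, and without cycles no path repeats a vertex.

**(F2)** *If an NFA has no accessible cycle of unobservable events, then only finitely many runs from accessible states have a given observation.* Such a run consists of a fixed number of observable transitions, with unobservable runs before, between, and after them. There are finitely many unobservable runs by (F1).

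## III. System Behavior under Attacks

We recall the model of [2]. The attacker has a set $AT$ of permitted operations, of the types in the last three rows of Table I, where $a,b\in\Sigma_o$. The maps $\hat P$ and $\Pi_c$ extend to strings by concatenation and addition, respectively.

**Table I.** Operations on the channel.

| Operation $r$ | Original symbol $\hat P(r)$ | Received symbol | Cost $\Pi_c(r)$ |
|---|---|---|---|
| $a$ (no attack) | $a$ | $a$ | $0$ |
| deletion $d_a$ | $a$ | $\varepsilon$ | positive integer |
| insertion $i_b$ | $\varepsilon$ | $b$ | positive integer |
| substitution $t_{ab}$ | $a$ | $b$ | positive integer |

**Definition 1.** The *corrupted system* $G_{cn}$ has states $X$, initial states $X_0$, and the transitions of $G_{nd}$ at cost zero. It also has the following transitions, each at the cost of its operation:

1) $x\xrightarrow{\tau}x'$ if $d_a\in AT$ and $x'\in\delta(x,a)$, where $\tau$ is a new unobservable event that is not a fault;

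2) $x\xrightarrow{b}x$ if $i_b\in AT$;

3) $x\xrightarrow{b}x'$ if $t_{ab}\in AT$ and $x'\in\delta(x,a)$.

**Definition 2.** The *modified system* $G_{mnd}(C+1)$ has states $Q=X\times\{0,\dots,C+1\}$ and initial states $X_0\times\{0\}$. It has a transition $(x,c)\xrightarrow{e}(x',c+k)$ whenever $G_{cn}$ has a transition $x\xrightarrow{e}x'$ of cost $k$ and $c+k\le C+1$.

The budget $C+1$ follows the convention of [2]. That work does not fix a particular event for deletions, and our choice of $\tau$ does not matter: the proof of Theorem 2 applies to every NFA without accessible unobservable cycles. Leaving deletions out of the length of a string changes it by at most $C+1$, which does not affect whether delays are bounded.

**Example 1.** Let $X=\{0,1,2\}$, $X_0=\{0\}$, and $\Sigma_{uo}=\Sigma_f=\{f\}$, with transitions
$$0\xrightarrow{f}1,\qquad 1\xrightarrow{\alpha}2,\qquad 0\xrightarrow{\beta}2,\qquad 2\xrightarrow{\gamma}2 .$$
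Let the only attack be $t_{\alpha\beta}$, of cost $3$. The modified system has the transition $(1,0)\xrightarrow{\beta}(2,3)$ exactly when $C+1\ge3$.

## IV. Least Cost State Estimation by Shortest Paths

Let $\omega$ be a received sequence of length $m$. A string $w$ over $\Sigma_o\cup AT$ *matches* $\omega$ if its received symbols spell $\omega$. With $\min\emptyset=\infty$, the least cost of a state $x$ is
$$d(x)=\min\{\Pi_c(w): w\text{ matches }\omega,\ x\in R(X_0,\hat P(w))\}.$$

Algorithm 1 of [2] builds the accessible automaton $H$ with initial states $(x,0,0)$, $x\in R(X_0,\varepsilon)$, and transitions
$$(x,j,c)\xrightarrow{r}\bigl(x',j',\min(c+\Pi_c(r),C+1)\bigr),\qquad x'\in R(\{x\},\hat P(r)).$$
Here either $r$ is a deletion and $j'=j$, or the received symbol of $r$ is the $(j+1)$th symbol of $\omega$ and $j'=j+1$. (We start from $R(X_0,\varepsilon)$ instead of $X_0$, which affects the output only if $\omega$ is empty.)

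For each $(x,j)$, the algorithm retains only the state with the smallest $c$. It then takes the accessible part again and returns the pairs $(x,c)$ for which $(x,m,c)$ remains. The following proof uses the standard view of error correction as a shortest-path problem [11].

**Theorem 1** ([2, Theorem 1]). The algorithm, initialized as above, returns exactly the pairs $(x,\min(d(x),C+1))$ with $d(x)<\infty$.

*Proof.* Drop the third coordinate of $H$ and regard costs as edge lengths. Since $R(R(Y,u),v)=R(Y,uv)$, an initial path with label $w$ ends at $(x,m)$ exactly when $w$ matches $\omega$ and $x\in R(X_0,\hat P(w))$. Hence $d(x)$ is the distance to $(x,m)$.

An initial path of total cost $c$ lifts to an initial path of $H$ whose counter ends at $\min(c,C+1)$, and every initial path of $H$ arises in this way. The state retained over $(x,j)$ therefore carries the distance to $(x,j)$, truncated at $C+1$. Prefixes of shortest paths are shortest, so the lift of a shortest path visits only retained states. Thus every retained state stays accessible. ∎

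## V. Tamper-Tolerant Diagnosability as a Finiteness Property

In this section, we prove the main theorem. Write $L=\mathcal L(G_{mnd}(C+1))$.

**Definition 3.** The plant is *$C$-constrained tamper-tolerant diagnosable* if there is an $n$ with the following property. Whenever $s\sigma_ft\in L$, with $s$ fault-free, $\sigma_f\in\Sigma_f$, and $|t|\ge n$, every $s'\in L$ with $P(s')=P(s\sigma_ft)$ is faulty.

**Definition 4** ([2], [4]). The *verifier* $V_F$ runs a left and a right copy of $G_{mnd}(C+1)$. Its states are tuples $(p,l,q,l')$ with $p,q\in Q$ and labels $l,l'\in\{N,F\}$. Its initial states are the tuples $(p,N,q,N)$ with $p$ and $q$ initial. A step on an event $e$ executes an $e$-transition in both copies if $e$ is observable, and in one or both copies otherwise. A copy that executes a fault receives the label $F$, and labels do not otherwise change. Only accessible states are kept.

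The verifier is *$F$-confusion free* if it has no cycle on which $l\ne l'$ at every state.

For a path $\pi$ of $V_F$, let $\lambda(\pi)$ and $\rho(\pi)$ be the strings executed by the left and right copies.

**Proposition 1.** As $\pi_0\pi$ ranges over the initial paths of $V_F$, cut into two parts, the triple $(\lambda(\pi_0),\lambda(\pi),\rho(\pi_0\pi))$ ranges over exactly the triples $(s,t,s')$ with
$$st\in L,\qquad s'\in L,\qquad P(st)=P(s').\tag{1}$$

*Proof.* The copies follow initial runs and execute observable events jointly, which gives (1). Conversely, given (1), fix initial runs for $st$ and $s'$. Advance the left run up to its next observable event, do the same on the right, and execute that event jointly. Repeat this, and finish with the two unobservable tails. Cut the resulting path where the left copy has executed $s$. ∎

**Theorem 2** ([2, Theorem 2]). Suppose that $G_{mnd}(C+1)$ has no accessible cycle of unobservable events. Then $G_{nd}$ is $C$-constrained tamper-tolerant diagnosable, in the sense of Definition 3, if and only if $V_F$ is $F$-confusion free.

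*Proof.* Consider the undetected continuations and the confused paths:
$$\begin{aligned}U&=\{t:\ (1)\text{ holds for some faulty } s\text{ and fault-free } s'\},\\ W&=\{\text{paths of }V_F\text{ whose states all have labels }(F,N)\}.\end{aligned}$$
We show that
$$\text{diagnosable}\iff U\text{ is finite}\iff W\text{ is finite}\iff F\text{-confusion free}.$$

The set $U$ consists of the strings $t$ for which the conclusion of Definition 3 can fail, together with their suffixes. Diagnosability says that their lengths are bounded, which is the first equivalence. The third is (F1), because labels are constant on cycles and the two copies are interchangeable.

For the second, it suffices that $\lambda$ maps $W$ onto $U$ with finite preimages. All states of $V_F$ are accessible, so $\pi\in W$ exactly when there is an initial path $\pi_0\pi$ with $\lambda(\pi_0)$ faulty and $\rho(\pi_0\pi)$ fault-free. Proposition 1 therefore gives $\lambda(W)=U$. If $\lambda(\pi)=t$, then $\pi$ interleaves two runs with observation $P(t)$. By (F2) there are finitely many such runs, and each pair has finitely many interleavings. ∎

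**Example 2.** In Example 1 with $C+1\le2$, the only verifier state labeled $(F,N)$ is $((1,0),F,(0,0),N)$, and $U=\{\varepsilon\}$. With $C+1\ge3$, a $\beta$-step leads from this state to $((2,3),F,(2,0),N)$, which has a $\gamma$-loop. Then $U=\gamma^*\cup\beta\gamma^*$, and the plant is not diagnosable.

The verifier has at most $4|X|^2(C+2)^2$ states, which is the $O(|X|^2C^2)$ bound of [2]. If $\mu$ is the number of states plus transitions of $G_{cn}$, then $V_F$ has $O(\mu^2(C+2)^2)$ transitions, and depth-first search tests the criterion in that time. The identity $\lambda(W)=U$ also bounds the delay. In the diagnosable case no path of $W$ repeats a state, so $n=|Q|^2$ works.

We close this section with a point about the statement. The verifier and the proof in [2] treat $\Sigma_f$ as one class, as Definition 3 does. The formula printed in [2, Definition 7], however, asks that $s'$ contain the same event $\sigma_f$. Call this the *identification property*. It implies diagnosability and coincides with it when $|\Sigma_f|=1$, but $V_F$ does not characterize it in general.

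**Example 3.** Take $X_0=\{0\}$, $\Sigma_f=\{f,g\}$, no attacks, and transitions $0\xrightarrow{f}1$, $0\xrightarrow{g}1$, $1\xrightarrow{\alpha}1$, with $\alpha$ observable. The verifier is $F$-confusion free. Yet $f\alpha^n$ and $g\alpha^n$ have the same observation for every $n$, so identification fails.

A change of labels handles this reading too. For $f\in\Sigma_f$, let $V_f$ be the verifier whose left label records the first fault event executed ($N$ if none), and whose right label becomes $F$ only when that copy executes $f$.

**Corollary 1.** Under the assumption of Theorem 2, the identification property holds if and only if no $V_f$ has a cycle with labels $(f,N)$.

*Proof.* Fix $f$. In the proof of Theorem 2, replace "faulty" by "having $f$ as its first fault," "fault-free" by "not containing $f$," and $(F,N)$ by $(f,N)$. Proposition 1 does not involve labels, and the third equivalence is now (F1) alone. Thus the delay for $f$ is bounded exactly when $V_f$ has no such cycle. Take the largest of the finitely many bounds. ∎

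## VI. Minimum Cost of Tampering

In this section, we obtain the least budget that defeats diagnosis, a problem studied in [2, Section VI], and remove one counter from the test.

Apply Definition 4 to $G_{cn}$ and call the result $V'$. Each step carries a left cost and a right cost, and a copy at rest pays zero. Let $E$ be the set of states labeled $(F,N)$ that lie on a cycle with all costs zero. Let $B_{\min}$ be the least $B$ such that some initial path reaches $E$ with both total costs at most $B$, with $B_{\min}=\infty$ if $E$ is empty.

**Corollary 2.** Suppose that $G_{nd}$ has no accessible cycle of unobservable events. Then it is $C$-constrained tamper-tolerant diagnosable if and only if $C+1<B_{\min}$.

*Proof.* Counters never decrease, so cycles of $G_{mnd}(C+1)$ and of $V_F$ use only transitions of cost zero, which are plant transitions. In particular, Theorem 2 applies. The initial paths of $V_F$ are those of $V'$ with both total costs at most $C+1$, with the running totals stored in the counters. Hence $V_F$ has a cycle labeled $(F,N)$ exactly when one of these paths reaches $E$. ∎

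To test this condition, first find $E$ from the strongly connected components of the zero-cost part of $V'$. Then, as is usual for constrained shortest paths [12], store the left total in the state, discard steps that take it above $C+1$, and regard the right cost as an edge length. The resulting graph has at most $4|X|^2(C+2)$ vertices and $O(\mu^2(C+2))$ edges.

Diagnosability fails exactly when a vertex over $E$ lies within distance $C+1$ of an initial vertex. A shortest-path search with one bucket for each distance $0,\dots,C+1$ [13] scans each edge and each bucket at most once. The test therefore takes time $O(\mu^2(C+2))$.

## VII. Conclusions

For one class of faults and no accessible unobservable cycle, the confused paths of the verifier map onto the undetected continuations of faults, and each continuation has finitely many preimages. The criterion of Li, Hadjicostis, Wu, and Li follows because these two sets are finite together. Costs play no part in this argument. They enter only through shortest-path problems, which give the least-cost state estimates and a diagnosability test whose running time is linear in the budget.

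## References

[1] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 40, no. 9, pp. 1555–1575, 1995.

[2] Y. Li, C. N. Hadjicostis, N. Wu, and Z. Li, "Error- and tamper-tolerant state estimation for discrete event systems under cost constraints," arXiv:2011.01371, 2020. Numbering refers to this version. A journal article with the same title appeared in *IEEE Transactions on Automatic Control*, pp. 6743–6750, 2023.

[3] S. Jiang, Z. Huang, V. Chandra, and R. Kumar, "A polynomial algorithm for testing diagnosability of discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 46, no. 8, pp. 1318–1321, 2001.

[4] T.-S. Yoo and S. Lafortune, "Polynomial-time verification of diagnosability of partially observed discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 47, no. 9, pp. 1491–1495, 2002.

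[5] F. Cassez and S. Tripakis, "Fault diagnosis with static and dynamic observers," *Fundamenta Informaticae*, vol. 88, no. 4, pp. 497–540, 2008.

[6] F. Cassez, "A note on fault diagnosis algorithms," arXiv:1004.2764, 2010.

[7] K. Zhang, "A unified concurrent-composition method to state/event inference and concealment in discrete-event systems," arXiv:2111.02824, 2021.

[8] K. Zhang, "A remark on diagnosability verification," arXiv:2606.07701, 2026.

[9] M. O. Rabin and D. Scott, "Finite automata and their decision problems," *IBM Journal of Research and Development*, vol. 3, no. 2, pp. 114–125, 1959.

[10] S. Even, "On information lossless automata of finite order," *IEEE Transactions on Electronic Computers*, vol. EC-14, no. 4, pp. 561–569, 1965.

[11] R. A. Wagner, "Order-$n$ correction for regular languages," *Communications of the ACM*, vol. 17, no. 5, pp. 265–268, 1974.

[12] H. C. Joksch, "The shortest route problem with constraints," *Journal of Mathematical Analysis and Applications*, vol. 14, no. 2, pp. 191–197, 1966.

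[13] R. B. Dial, "Algorithm 360: Shortest-path forest with topological ordering," *Communications of the ACM*, vol. 12, no. 11, pp. 632–633, 1969.
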